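# A Sharp Threshold for Global Convergence in Zero-Sum Games with Memory Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks when memory asymmetry makes learning converge in zero-sum games. Two players follow the replicator dynamics: X reacts to Y's previous action, and Y has no memory. Fujimoto, Ariu, and Abe proved global convergence in matching pennies and conjectured it for general zero-sum games. We show that the conjecture is true when Y has two actions and false once Y has three. With two actions for Y, play converges to a Nash equilibrium from every interior initial state, for all payoffs and any number of actions for X. With at least three actions for each player, there is an open set of games in which a limit cycle attracts an open set of initial states. On this cycle neither player converges, both time averages miss the equilibrium, and X earns more than the value of the game.

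## 1 Introduction

A central question of learning in games is whether players who improve their own payoffs reach a Nash equilibrium. In zero-sum games without memory, the replicator dynamics do so only on average. Their time averages approach the optimal strategies [10]. Around an interior equilibrium, however, the dynamics conserve a Kullback–Leibler (KL) divergence, are Hamiltonian, and are recurrent [1, 9, 11].

One remedy is to change the learning rule (see [8, 13] for recent examples). Another is to let a player condition on past play. Equal memories can cause divergence [3], but unequal memories give local convergence in two-action games [4].

The closest work is by Fujimoto, Ariu, and Abe [5]. For a reactive player X and a memoryless player Y, they introduced an extended KL divergence and a family of Lyapunov functions. With these they proved that Y's strategy converges globally in matching pennies. At least one player converged in each of their experiments, and they left general zero-sum games as a conjecture. To our knowledge, their theorem is the only global convergence result for these dynamics.

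This study settles the conjecture and finds the number of Y's actions at which it fails.

- If Y has two actions, the play of both players converges to a Nash equilibrium in **every** zero-sum game, including games with boundary or non-unique equilibria (Thm. 1).
- If both players have at least three actions, convergence fails on an **open set** of games, even for time averages (Thm. 2). In the square case these games have a unique equilibrium, and it has full support.

Attracting cycles are familiar from general-sum games [2, 6]. Here they arise in a zero-sum game through memory alone. We also give a convergence theorem for Follow the Regularized Leader (FTRL), a direction proposed in [5] (Thm. 3 in Appendix B).

## 2 Preliminary

### 2.1 Settings

We use the model of [5]. Players X and Y have $m_{\sf X}$ and $m_{\sf Y}$ actions. When they choose $i$ and $j$, Y pays $u_{ij}$ to X, and we write $U=(u_{ij})$. Y uses a mixed strategy $\mathbf y$. X uses a reactive strategy $X=(x_{i|j})$, whose column $\mathbf x_j$ is the mixed strategy played after Y's action $j$.

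### 2.2 Stationary Play and Nash Equilibrium

In the stationary state, X plays $\mathbf x^{\rm st}:=X\mathbf y$ and earns $u^{\rm st}:=\mathbf x^{\rm st}\cdot U\mathbf y$. As in [5], a Nash equilibrium $(\mathbf x^*,\mathbf y^*)$ means an equilibrium of the matrix game $U$. Its value is $u^*$.

### 2.3 Learning Algorithm: Replicator Dynamics

Applying the replicator dynamics to the gradients of $u^{\rm st}$ gives

$$\dot x_{i|j}=x_{i|j}\,y_j\big((U\mathbf y)_i-\mathbf x_j\cdot U\mathbf y\big),\tag{1}$$

$$\dot y_j=-y_j\big((U^{\rm T}\mathbf x^{\rm st})_j+\mathbf x_j\cdot U\mathbf y-2u^{\rm st}\big).\tag{2}$$

A state is *interior* if all its probabilities are positive. Adding a constant to all payoffs does not change the dynamics. Throughout, $c$ and $C$ are positive constants that may depend on the game and the initial state, and may change between lines.

## 3 Theory on Global Convergence

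This section assumes $m_{\sf Y}=2$ and an interior initial state. Normalize $u^*=0$ and write $\mathbf y=(y,1-y)$. The payoff vector $\mathbf g(y):=U\mathbf y$ is affine in $y$, with slope vector $\mathbf s=(u_{i1}-u_{i2})_i$. The convex function $\phi:=\max_i g_i$ is nonnegative on $[0,1]$. Its zero set $Y^*$ is the interval of Y's optimal strategies. Define

$$\kappa:=\mathbf s\cdot(\mathbf x_1-\mathbf x_2),\qquad \bar y(t):=\frac1t\int_0^t y,\qquad S_r(t):=\int_0^t(y-r)^2 .$$

A positive $\kappa$ means that X reacts in the direction that exploits Y. Eq. (2) becomes

$$\dot y=-y(1-y)\big[\mathbf s\cdot\mathbf x^{\rm st}+(\mathbf x_1-\mathbf x_2)\cdot\mathbf g(y)\big].\tag{3}$$

### 3.1 Divergence from the Optimal Set

Let $\pi$ be the point of $Y^*$ nearest to $y$, and let $d:=y-\pi$. Put

$$W:=D_{\rm KL}\big((\pi,1-\pi)\,\|\,\mathbf y\big),\qquad L:=\int_0^t u^{\rm st},\qquad G:=-\big(\pi\mathbf x_1+(1-\pi)\mathbf x_2\big)\cdot\mathbf g(\pi)\ge0 .$$

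For a unique full-support equilibrium, $W+L$ equals the divergence of [5] up to an additive constant. The following lemma extends their identity to arbitrary equilibrium sets (see Appendix A.1 for the proof).

**Lemma 1 (Divergence identity).** We have

$$\dot W+\dot L=-\kappa d^2-G,\tag{4}$$

$$L\ \ge\ \sum_{j}\max_i\int_0^t y_jg_i(y)-C\ \ge\ t\,\phi(\bar y)-C.\tag{5}$$

### 3.2 Lyapunov Functions for Pairs of Actions

In matching pennies, the Lyapunov function of [5] has the same sign as $\kappa$. This fails for general payoffs. However, applying such a function to each pair of X's actions controls the negative part of $\kappa$ (see Appendix A.2).

**Lemma 2 (Decay of wrong reactions).** There is a finite set $R\subset[0,1]$ such that

$$-\kappa(t)\le\delta(t):=C\sum_{r\in R}e^{-cS_r(t)}.$$

### 3.3 Convergence by the Two Estimates

**Theorem 1 (Global convergence against two actions).** Let $m_{\sf Y}=2$, and let $m_{\sf X}$ and $U$ be arbitrary. From every interior initial state, $(\mathbf x^{\rm st},\mathbf y)$ converges to a Nash equilibrium.

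*Proof Sketch* (full proof in Appendix A.3). If $y$ does not converge, every $S_r$ diverges. Lems. 1 and 2 then show that $W+L$ can increase by only a finite total amount. This bounds $S_{y^*}$ when $Y^*=\{y^*\}$, and rules out persistent oscillation when $Y^*$ is a nondegenerate interval. Once $y$ converges, X learns best responses, and Eq. (3) identifies the limit. ∎

## 4 Counterexample: Attracting Limit Cycles

We first construct $3\times3$ games in which X usually plays its third action. The dynamics are then close to a Hamiltonian system. Until Sec. 4.4, sums over $i$ run over $\{1,2\}$.

### 4.1 A Family of Three-Action Games

**Definition 1 (Admissible triple).** Vectors $\mathbf b_1,\mathbf b_2,\mathbf b_3\in\mathbb R^2$ are admissible if $\mathbf b_j\cdot\mathbf b_k=-1$ for all $j\ne k$.

Put $y_j^*:=1/(1+|\mathbf b_j|^2)$. The three vectors $\sqrt{y_j^*}\,(1,\mathbf b_j)$ are orthonormal in $\mathbb R^3$, so

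$$\sum_jy_j^*=1,\qquad\sum_jy_j^*\mathbf b_j=\mathbf 0,\qquad\sum_jy_j^*\mathbf b_j\mathbf b_j^{\rm T}=I.\tag{6}$$

Fix $c_1=1$, $c_2=2$, $\mathbf n_1=(2,1)$, and $\mathbf n_2=(1,-1)$. For $\varepsilon>0$, let

$$P_i(\theta):=\frac{c_ie^\theta}{1+\varepsilon^2c_ie^\theta},\qquad P_i^*:=P_i(0).$$

Define the payoffs by

$$u_{3j}:=-\varepsilon^2\sum_iP_i^*\,\mathbf n_i\cdot\mathbf b_j,\qquad u_{ij}:=u_{3j}+\frac{\mathbf n_i\cdot\mathbf b_j}{y_i^*}\quad(i=1,2).\tag{7}$$

Let $x_i^*:=\varepsilon^2y_i^*P_i^*$ for $i=1,2$, and $x_3^*:=1-x_1^*-x_2^*$. Then $U^{\rm T}\mathbf x^*=\mathbf 0$ and $\ker U=\mathbb R\mathbf y^*$. Hence $(\mathbf x^*,\mathbf y^*)$ is the unique equilibrium, and it has full support.

### 4.2 Hamiltonian Limit

Let $\mathcal F$ be the invariant face on which $x_{i|j}=0$ for $i\in\{1,2\}$ and $j\ne i$. On its relative interior, introduce coordinates $(\theta_1,\theta_2,\mathbf v)\in\mathbb R^4$ by

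$$x_{i|i}=\varepsilon^2P_i(\theta_i),\qquad y_j\propto y_j^*e^{\varepsilon\mathbf b_j\cdot\mathbf v}.$$

By Eq. (6), $\mathbf z:=\varepsilon^{-1}\sum_jy_j\mathbf b_j$ extends analytically to $\varepsilon=0$, with $\mathbf z=\mathbf v+O(\varepsilon)$. Admissibility gives $y_j=y_j^*(1+\varepsilon\mathbf b_j\cdot\mathbf z)$, and thus

$$u^{\rm st}=\varepsilon^3\sum_i\big[(1+\varepsilon\mathbf b_i\cdot\mathbf z)P_i-P_i^*\big]\,\mathbf n_i\cdot\mathbf z .$$

Eqs. (1) and (2) read $\dot\theta_i=y_i((U\mathbf y)_i-(U\mathbf y)_3)$ and $\dot{\mathbf v}=-\varepsilon^{-2}\nabla_{\mathbf z}u^{\rm st}$. Let a prime denote the derivative in $\tau:=\varepsilon t$. We obtain exactly

$$\begin{aligned}\theta_i'&=(1+\varepsilon\mathbf b_i\cdot\mathbf z)\,\mathbf n_i\cdot\mathbf z,\\ \mathbf v'&=-\sum_i(P_i-P_i^*)\mathbf n_i-\varepsilon\sum_iP_i\big[(\mathbf b_i\cdot\mathbf z)\mathbf n_i+(\mathbf n_i\cdot\mathbf z)\mathbf b_i\big].\end{aligned}\tag{8}$$

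At $\varepsilon=0$, write $\theta_i=\mathbf n_i\cdot\mathbf w$ with $\mathbf w=(\psi,\chi)$. Then $\mathbf v=\mathbf w'$ and

$$\mathbf w''=-\nabla V(\mathbf w),\qquad V:=\sum_ic_i(e^{\theta_i}-1-\theta_i).\tag{9}$$

This system conserves $E:=|\mathbf v|^2/2+V$ and does not depend on the triple. The next lemma is a case of Lyapunov's center theorem, with the expansions that we need (see Appendix A.4). Angle brackets denote averages over one period.

**Lemma 3 (Small periodic orbits).** For small $\rho>0$, Eq. (9) has periodic orbits $\gamma_\rho$, each with two non-real Floquet multipliers. The solutions and their periods are analytic in $\rho$, including at $\rho=0$. On $\gamma_\rho$ we have $\psi=O(\rho)$ and $\chi=O(\rho^2)$, and the same bounds hold for their derivatives. Both $E$ and $\langle\psi'^2\rangle$ equal $3\rho^2+O(\rho^3)$. Up to errors $O(\rho^5)$,

$$\langle\psi'\chi'\rangle=-\tfrac{11}{21}\rho^4,\qquad\langle\chi'^2\rangle=\tfrac1{147}\rho^4,\qquad\langle\chi'(\psi^2)'\rangle=\tfrac17\rho^4.\tag{10}$$

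### 4.3 Criterion for an Attracting Cycle

Following the classical Pontryagin–Melnikov method (see [7]), we consider the first-order mean energy loss

$$M(\rho):=\sum_ic_i\big\langle(e^{\theta_i}+1)(\mathbf b_i\cdot\mathbf v)(\mathbf n_i\cdot\mathbf v)\big\rangle_{\gamma_\rho}.$$

We call a periodic orbit *attracting* if all its nontrivial Floquet multipliers have modulus less than one.

**Lemma 4 (Criterion).** Suppose that an admissible triple and an orbit $\gamma_\rho$ with $dE/d\rho>0$ satisfy

$$M(\rho)=0,\qquad 0<\frac{dM}{dE}<2\sum_ic_i\,\mathbf b_i\cdot\mathbf n_i,\tag{11}$$

$$\big\langle((\mathbf b_i-\mathbf b_j)\cdot\mathbf v)(\mathbf n_i\cdot\mathbf v)\big\rangle>0\qquad(i\in\{1,2\},\ j\ne i).\tag{12}$$

Then, for all small $\varepsilon>0$, Eqs. (1) and (2) have a periodic orbit $\Gamma$ in the relative interior of $\mathcal F$ that is attracting in the full state space. Both $\mathbf x^{\rm st}$ and $\mathbf y$ are nonconstant on $\Gamma$. Moreover,

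$$\lambda_{ij}:=\big\langle y_j\big((U\mathbf y)_i-(U\mathbf y)_3\big)\big\rangle_\Gamma\tag{13}$$

satisfies $\lambda_{ii}=0$ and $\lambda_{ij}<0$ for $i\in\{1,2\}$ and $j\ne i$.

**Lemma 5 (Feasibility).** Some admissible triple and some $\gamma_\rho$ satisfy the hypotheses of Lem. 4.

The proofs are in Appendices A.5 and A.6.

*Why exploitation does not force convergence:* Averaging Eq. (12) over $j$ with weights $y_j^*$ gives $\langle(\mathbf b_i\cdot\mathbf v)(\mathbf n_i\cdot\mathbf v)\rangle>0$. Thus X's reactions point in the exploiting direction on average. The energy loss weights the same product by $e^{\theta_i}+1$, which is large when X uses action $i$ more often. The two averages can have different signs.

### 4.4 Failure of Global Convergence

**Theorem 2 (Robust non-convergence).** Let $m_{\sf X},m_{\sf Y}\ge3$. There is a nonempty open set of payoff matrices with the following properties. Each has a unique Nash equilibrium $(\mathbf x^*,\mathbf y^*)$, which has full support if $m_{\sf X}=m_{\sf Y}$. Each also has a nonempty open set of interior initial states from which:

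1. $(\mathbf x^{\rm st},\mathbf y)$ approaches a periodic motion, and neither component converges;
2. the time averages of $\mathbf x^{\rm st}$ and $\mathbf y$ converge to $\bar{\mathbf x}\ne\mathbf x^*$ and $\bar{\mathbf y}\ne\mathbf y^*$;
3. the time average of $u^{\rm st}$ converges to a number strictly larger than $u^*$.

*Proof Sketch* (full proof in Appendix A.7). Lems. 4 and 5 give an attracting cycle in a $3\times3$ game, and it survives perturbations of $U$. We add actions that die out near the cycle, although they may belong to the equilibrium. The signs in Eq. (13) make X's third action the unique best response to $\bar{\mathbf y}$, which leads to the claims on averages. ∎

Thms. 1 and 2 give the threshold.

**Corollary 1 (Sharp threshold).** Fix $m_{\sf Y}\ge2$. Play converges to a Nash equilibrium in all zero-sum games with $m_{\sf Y}$ columns, from all interior states, if and only if $m_{\sf Y}=2$. The same equivalence holds if we require convergence only of time averages, or only for almost all games and initial states.

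## 5 Conclusion

This study resolved the global convergence conjecture for a reactive player facing a memoryless one. Memory asymmetry always yields convergence when the memoryless player has two actions. With three actions per player, it can destroy even the time-average convergence that holds without memory.

The case $m_{\sf X}=2$, $m_{\sf Y}\ge3$ remains open. Our cycles are also small and lie near the boundary, and their parameters come from a limiting argument. How far from equilibrium an attractor can lie is a question for future work.

## References

1. J. P. Bailey and G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. *AAMAS*, 2019.
2. O. Biggar and C. Papadimitriou. Computing stable limit cycles of learning in games. arXiv:2602.11315, 2026.
3. Y. Fujimoto, K. Ariu, and K. Abe. Learning in multi-memory games triggers complex dynamics diverging from Nash equilibrium. *IJCAI*, 2023.
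4. Y. Fujimoto, K. Ariu, and K. Abe. Memory asymmetry creates heteroclinic orbits to Nash equilibrium in learning in zero-sum games. *AAAI*, 2024.
5. Y. Fujimoto, K. Ariu, and K. Abe. Global behavior of learning dynamics in zero-sum games with memory asymmetry. *AAMAS*, 2025. arXiv:2405.14546.
6. A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games Econ. Behav.* 11, 1995.
7. J. Guckenheimer and P. Holmes. *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer, 1983.
8. H. Hadiji and S. Sachs. Stability and convergence of optimistic exponential weights with asymmetric step sizes in bimatrix games. arXiv:2607.07517, 2026.
9. J. Hofbauer. Evolutionary dynamics for bimatrix games: A Hamiltonian system? *J. Math. Biol.* 34, 1996.
10. J. Hofbauer, S. Sorin, and Y. Viossat. Time average replicator and best-reply dynamics. *Math. Oper. Res.* 34, 2009.
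11. P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
12. P. Mertikopoulos and W. H. Sandholm. Learning in games via reinforcement and regularization. *Math. Oper. Res.* 41, 2016.
13. T. Zhang and L. Stella. Teaching an old dynamics new tricks: Regularization-free last-iterate convergence in zero-sum games via BNN dynamics. arXiv:2602.08938, 2026.

# Appendix

## A Proofs

### A.1 Proof of Lem. 1

The function $W$ is $C^1$ on $(0,1)$, with derivative $d/(y(1-y))$. Eq. (3) gives

$$\dot W=-d\,\mathbf s\cdot\mathbf x^{\rm st}-d\,(\mathbf x_1-\mathbf x_2)\cdot\mathbf g(y).$$

Add $\dot L=\mathbf x^{\rm st}\cdot\mathbf g(y)$ and substitute $\mathbf g(y)=\mathbf g(\pi)+d\,\mathbf s$. This yields

$$\dot W+\dot L=\big(\mathbf x^{\rm st}-d(\mathbf x_1-\mathbf x_2)\big)\cdot\mathbf g(\pi)-\kappa d^2=-G-\kappa d^2 .$$

Next, Eq. (1) and $x_{i|j}\le1$ give the usual regret bound

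$$\int_0^ty_j(g_i-\mathbf x_j\cdot\mathbf g)\le-\log x_{i|j}(0).$$

Maximizing over $i$ and summing over $j$ proves the first inequality in Eq. (5). Using the same $i$ for both $j$ proves the second. ∎

### A.2 Proof of Lem. 2

We have $-\kappa=\sum_{i,k}(s_i-s_k)x_{i|2}x_{k|1}$, so it suffices to bound the terms with $\Delta:=s_i-s_k>0$.

Write $g_i-g_k=\Delta(y-r_0)$, and let $r$ be the point of $[0,1]$ nearest to $r_0$. Define

$$H:=(1-r)\log\frac{x_{i|1}}{x_{k|1}}-r\log\frac{x_{i|2}}{x_{k|2}}.$$

When $r=r_0$, this is a multiple of a Lyapunov function of [5]. In all cases, Eq. (1) gives

$$\dot H=\Delta(y-r)(y-r_0)\ge\Delta(y-r)^2.$$

Since probabilities are at most one,

$$x_{i|2}\,x_{k|1}\le x_{i|2}^{\,r}\,x_{k|1}^{\,1-r}\le e^{-H(t)}\le e^{-H(0)}e^{-\Delta S_r(t)}.$$

Let $R$ consist of the points $r$ obtained from these pairs. ∎

### A.3 Proof of Thm. 1

We use Barbalat's lemma: a Lipschitz function whose integral over $[0,\infty)$ converges tends to zero. The vector field is polynomial on a compact set, so $y$ and $\dot y$ are Lipschitz in time. In particular, if $S_r$ is bounded, then $y\to r$.

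**Step 1: bounds when $\operatorname{dist}(\bar y,Y^*)\to0$.** Assume this limit. For $r\in R\setminus Y^*$, we eventually have $S_r\ge t(\bar y-r)^2\ge ct$. For $r\in R\cap Y^*$, we have $d^2\le(y-r)^2=\dot S_r$. In both cases $e^{-cS_r}d^2$ is integrable. Since $W\ge0$ and $L\ge-C$, Lems. 1 and 2 give

$$\int_0^\infty\delta d^2<\infty,\qquad\int_0^\infty G<\infty,\qquad\sup_tL<\infty.\tag{14}$$

Suppose also that $Y^*=\{y^*\}$. Then $\phi(y)\ge c|y-y^*|$ on $[0,1]$, because $\phi$ is piecewise affine. Put $q_j:=\int_0^ty_j(y-y^*)$. Applying this inequality to the $y_j$-weighted time average of $y$ gives $\max_i\int_0^ty_jg_i\ge c|q_j|$. Hence

$$L\ge c(|q_1|+|q_2|)-C,\qquad S_{y^*}=(1-y^*)q_1-y^*q_2.\tag{15}$$

So $q_1$, $q_2$, and $S_{y^*}$ are bounded.

**Step 2: $y$ converges.** Suppose not. Then every $S_r$ diverges, so $\delta\to0$. Eqs. (4) and (5) give $t\phi(\bar y)\le o(t)$, and Step 1 applies. If $Y^*$ is a point, the boundedness of $S_{y^*}$ is a contradiction. Thus $Y^*$ is a nondegenerate interval.

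Consider a time at which $y\notin Y^*$. Then $\pi$ is an endpoint of $Y^*$ lying in $(0,1)$. X's actions are of two kinds.

- If $g_i(\pi)=0$, then $g_i(y)\ge0$, because $g_i$ is affine and nonpositive on $Y^*$.
- If $g_i(\pi)<0$, then $x_{i|1}+x_{i|2}\le CG$.

Therefore $-u^{\rm st}\le CG$, and Eq. (4) gives $\dot W\le\delta d^2+CG$. This inequality also holds when $y\in Y^*$, where $\dot W=0$. By Eq. (14) and $W\ge0$, the function $W$ converges.

The limit points of $y$ form a nondegenerate interval $J$, and $W$ is constant on its interior. Since $W$ is strictly monotone on each side of $Y^*$, we get $J\subset Y^*$.

Choose a nondegenerate compact interval $J'$ in the interior of $J$. Each $g_i$ is either identically zero or at most $-c$ on $J'$. Actions of the first kind do not contribute to Eq. (3). Hence $|\dot y|\le CG$ whenever $y\in J'$. But $y$ crosses $J'$ infinitely often, which contradicts Eq. (14).

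**Step 3: an interior limit.** Let $y\to\hat y$, and let $B$ be the set of X's best responses to $\hat y$. By Eq. (1), $x_{i|j}\to0$ whenever $i\notin B$ and $\lim y_j>0$.

Suppose $0<\hat y<1$. Then $(\mathbf x_1-\mathbf x_2)\cdot\mathbf g(y)\to0$. Barbalat's lemma gives $\dot y\to0$, so $\mathbf s\cdot\mathbf x^{\rm st}\to0$ by Eq. (3). Every limit point of $\mathbf x^{\rm st}$ is thus a best response to $\hat y$ that makes Y indifferent. It therefore forms a Nash equilibrium with $\hat y$.

It remains to show that there is only one limit point. If no two slopes in $B$ have opposite signs, then $\mathbf s\cdot\mathbf x^{\rm st}\to0$ forces the weights of all nonzero slopes to vanish. The remaining weights in each $\mathbf x_j$ have constant ratios, so $X$ converges.

Otherwise $Y^*=\{\hat y\}$, and $q_1,q_2$ are bounded by Step 1. On $B$, we have $x_{i|j}\propto x_{i|j}(0)e^{s_iq_j}$. The mean slope $\sigma_j(q_j)$ of this distribution is strictly increasing, since its derivative is a positive variance. Every limit point of $(q_1,q_2)$ solves

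$$(1-\hat y)q_1-\hat yq_2=S_{\hat y}(\infty),\qquad\hat y\sigma_1(q_1)+(1-\hat y)\sigma_2(q_2)=0.$$

By monotonicity there is at most one solution, so $X$ converges.

**Step 4: a boundary limit.** By symmetry, let $\hat y=0$. On $B$, we have

$$x_{i|2}\propto x_{i|2}(0)\exp\Big(s_i\int_0^ty(1-y)\Big).$$

The integral is monotone, so $\mathbf x_2$ converges to a best response $\hat{\mathbf x}$. Then $\mathbf x^{\rm st}\to\hat{\mathbf x}$ and $\limsup\,(\mathbf x_1-\mathbf x_2)\cdot\mathbf g(y)\le0$.

If $\mathbf s\cdot\hat{\mathbf x}<0$, Eq. (3) would eventually give $\dot y>0$, contradicting $y\to0$. Hence $\mathbf s\cdot\hat{\mathbf x}\ge0$, which says that $\hat y=0$ is a best response to $\hat{\mathbf x}$. ∎

### A.4 Proof of Lem. 3

The linearization of Eq. (9) is $\psi''=-6\psi$, $\chi''=-3\chi$. Substitute $\mathbf w=a\hat{\mathbf w}$. The equation for $\hat{\mathbf w}$ is analytic in $a$, including at $a=0$.

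Start at rest from $\hat{\mathbf w}=(1,b)$, and require $\hat{\mathbf w}'(T/2)=\mathbf 0$. At $a=0$, this condition reads

$$\sin(\sqrt6\,T/2)=0,\qquad b\sin(\sqrt3\,T/2)=0.$$

It has the nondegenerate solution $(T,b)=(2\pi/\sqrt6,0)$. The implicit function theorem and time reversibility give an analytic family of even $T$-periodic solutions. Their multipliers tend to $1,1,e^{\pm\mathrm i\pi\sqrt2}$, so two are non-real.

Let $\omega:=2\pi/T$ and $\varphi:=\omega\tau$. Parametrize the family by the coefficient $\rho=a+O(a^2)$ of $\cos\varphi$ in $\psi$. Then $\psi=\rho\cos\varphi+O(\rho^2)$ and $\chi=O(\rho^2)$. Expanding Eq. (9) gives

$$\psi''+6\psi=-5\psi^2+O(\rho^3),\qquad\chi''+3\chi=-\psi^2-4\psi\chi-\psi^3+O(\rho^4).$$

Comparing Fourier coefficients at order $\rho^2$ yields $\omega^2=6+O(\rho^2)$ and

$$\begin{aligned}\psi&=\rho\cos\varphi+\rho^2\big(-\tfrac5{12}+\tfrac5{36}\cos2\varphi\big)+O(\rho^3),\\ \chi&=\rho^2\big(-\tfrac16+\tfrac1{42}\cos2\varphi\big)+O(\rho^3).\end{aligned}$$

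Let $\chi_1\rho^3+O(\rho^4)$ be the coefficient of $\cos\varphi$ in $\chi$. At order $\rho^3$,

$$(3-6)\chi_1=-2\big(-\tfrac5{12}+\tfrac5{72}\big)-4\big(-\tfrac16+\tfrac1{84}\big)-\tfrac34=\tfrac{71}{126},$$

so $\chi_1=-71/378$.

For cosine series $f,g$ with coefficients $f_k,g_k$, we have $\langle f'g'\rangle=\frac{\omega^2}2\sum_kk^2f_kg_k$. The three coefficients in Eq. (10) are therefore

$$3\big(-\tfrac{71}{378}+4\cdot\tfrac5{36}\cdot\tfrac1{42}\big)=-\tfrac{11}{21},\qquad 3\cdot\tfrac4{42^2}=\tfrac1{147},\qquad3\cdot4\cdot\tfrac1{42}\cdot\tfrac12=\tfrac17.$$

The claims on $E$ and $\langle\psi'^2\rangle$ follow from the leading term of $\psi$. ∎

### A.5 Proof of Lem. 4

**Energy balance.** Define

$$E_\varepsilon:=\varepsilon^{-2}\log\sum_jy_j^*e^{\varepsilon\mathbf b_j\cdot\mathbf v}+\sum_i\int_0^{\theta_i}\big(P_i(\theta)-P_i^*\big)\,d\theta .$$

By Eq. (6), this extends analytically to $\varepsilon=0$, with $E_0=E$. Since $\nabla_{\mathbf v}E_\varepsilon=\mathbf z$, Eq. (8) gives

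$$E_\varepsilon'=-\varepsilon\sum_i(P_i+P_i^*)(\mathbf b_i\cdot\mathbf z)(\mathbf n_i\cdot\mathbf z).\tag{16}$$

**Existence.** Take a three-dimensional cross-section to the given orbit. The family of Lem. 3 meets it in a curve transversal to the energy levels. We can therefore use coordinates $(E_\varepsilon,\zeta)\in\mathbb R\times\mathbb R^2$ in which this curve is $\zeta=0$. By Eq. (16), the return map has the form

$$(E,\zeta)\mapsto\big(E-\varepsilon\Phi(E,\zeta,\varepsilon),\ Z(E,\zeta,\varepsilon)\big),$$

with $\Phi$ and $Z$ smooth. Here $Z(E,0,0)=0$ and $\Phi(E,0,0)=TM$, where $T$ is the period. By Lem. 3, $\partial_\zeta Z(E,0,0)$ has non-real eigenvalues.

Put $\ell:=dM/dE$ at the given orbit. At $\varepsilon=0$, the system $\Phi=0$, $Z-\zeta=0$ has a block triangular Jacobian there. Its diagonal blocks $T\ell$ and $\partial_\zeta Z-I$ are invertible. The implicit function theorem gives a periodic orbit $\Gamma$ within $O(\varepsilon)$ of $\gamma_\rho$.

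On $\Gamma$, the vector $\mathbf v$ is nonconstant, and hence so is $\mathbf y$. Also $x_1^{\rm st}/\varepsilon^2=y_1^*c_1e^{\theta_1}+O(\varepsilon)$ is nonconstant.

**Stability within the face.** At the fixed point, the off-diagonal blocks of the derivative of the return map are $O(\varepsilon)$. One multiplier is therefore

$$1-\varepsilon T\ell+O(\varepsilon^2),$$

and the other two are complex conjugates.

The divergence of the vector field (8) is $-2\varepsilon\sum_ic_ie^{\theta_i}\mathbf b_i\cdot\mathbf n_i+O(\varepsilon^2)$. On $\gamma_\rho$, the identity $\langle\mathbf v'\rangle=\mathbf 0$ gives $\langle e^{\theta_i}\rangle=1$. By Liouville's formula, the product of the three multipliers is $1-2\varepsilon T\sum_ic_i\mathbf b_i\cdot\mathbf n_i+O(\varepsilon^2)$. The conjugate pair thus has squared modulus

$$1-\varepsilon T\Big(2\sum_ic_i\,\mathbf b_i\cdot\mathbf n_i-\ell\Big)+O(\varepsilon^2).$$

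By Eq. (11), all three multipliers lie inside the unit circle for small $\varepsilon>0$.

**Stability across the face.** In Eq. (1), each of the four coordinates $x_{i|j}$ that vanish on $\mathcal F$ is a factor of its own derivative. The variational equation is therefore block triangular. Its four remaining Floquet exponents are $\langle y_j((U\mathbf y)_i-\mathbf x_j\cdot U\mathbf y)\rangle_\Gamma$. These equal $\lambda_{ij}$, because $\log x_{3|j}$ is periodic.

Finally, $\langle\theta_i'\rangle_\Gamma=0$ gives

$$\lambda_{ij}=\varepsilon\frac{y_j^*}{y_i^*}\big\langle(1+\varepsilon\mathbf b_j\cdot\mathbf z)\,\mathbf n_i\cdot\mathbf z\big\rangle_\Gamma=-\varepsilon^2\frac{y_j^*}{y_i^*}\big\langle((\mathbf b_i-\mathbf b_j)\cdot\mathbf z)(\mathbf n_i\cdot\mathbf z)\big\rangle_\Gamma .$$

This vanishes for $j=i$. By Eq. (12), it is negative for $j\ne i$ and small $\varepsilon$. ∎

### A.6 Proof of Lem. 5

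We first choose a small amplitude $\rho_0>0$ and then a small parameter $h>0$. The expansions of Lem. 3 are analytic, so they may be differentiated in $\rho$. In particular, $dE/d\rho=6\rho+O(\rho^2)>0$.

**Choice of a direction.** Set

$$\mu:=-\frac{\langle\psi'\chi'\rangle_{\gamma_{\rho_0}}}{\langle\psi'^2\rangle_{\gamma_{\rho_0}}}=\tfrac{11}{63}\rho_0^2+O(\rho_0^3),\qquad\Theta:=\mu\psi+\chi .$$

On $\gamma_{\rho_0}$ we have $\langle\Theta'\psi'\rangle=0$ and $\langle\Theta'^2\rangle=\rho_0^4/147+O(\rho_0^5)>0$. Since $\theta_1=(2-\mu)\psi+\Theta$ and $\theta_2=(1+\mu)\psi-\Theta$, it follows that

$$\langle\Theta'\theta_1'\rangle>0>\langle\Theta'\theta_2'\rangle\quad\text{on }\gamma_{\rho_0}.\tag{17}$$

**Balancing the energy.** With $\mu$ fixed, define $R_i(\rho):=c_i\langle\Theta'(e^{\theta_i}+\theta_i)'\rangle_{\gamma_\rho}$. Up to $O(\rho^3)$,

$$c_1(e^{\theta_1}+\theta_1)=1+4\psi+2\chi+2\psi^2,\qquad c_2(e^{\theta_2}+\theta_2)=2+4\psi-4\chi+\psi^2 .$$

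Lem. 3 then gives

$$\begin{aligned}R_1&=\mu\big(12\rho^2+O(\rho^3)\big)-\tfrac{264}{147}\rho^4+O(\rho^5),\\ R_2&=\mu\big(12\rho^2+O(\rho^3)\big)-\tfrac{291}{147}\rho^4+O(\rho^5).\end{aligned}$$

Since $12\cdot\frac{11}{63}=\frac{308}{147}$, at $\rho=\rho_0$ we obtain

$$(R_1,R_2)=\frac{(44,17)}{147}\rho_0^4+O(\rho_0^5),\qquad\frac d{d\rho}(R_1,R_2)=-\frac{(440,548)}{147}\rho_0^3+O(\rho_0^4).$$

Define $\alpha>0$ by $\alpha^2:=R_2(\rho_0)/R_1(\rho_0)=17/44+O(\rho_0)$. Then $\alpha^2R_1-R_2$ vanishes at $\rho_0$, with derivative

$$\frac{548-170}{147}\rho_0^3+O(\rho_0^4)=\frac{18}7\rho_0^3+O(\rho_0^4)>0.\tag{18}$$

**Choice of the triple.** Take the orthonormal vectors $\mathbf e:=(\mu,1)/\sqrt{1+\mu^2}$ and $\mathbf f:=(1,-\mu)/\sqrt{1+\mu^2}$. For every $h>0$, the following triple is admissible:

$$\mathbf b_1:=h\mathbf f+\alpha\sqrt{1+h^2}\,\mathbf e,\qquad\mathbf b_2:=h\mathbf f-\frac{\sqrt{1+h^2}}\alpha\,\mathbf e,\qquad\mathbf b_3:=-\frac{\mathbf f}h.$$

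Eq. (11) involves only $\mathbf b_1$ and $\mathbf b_2$, which are smooth at $h=0$. At $h=0$,

$$M=\frac{\alpha^2R_1-R_2}{\alpha\sqrt{1+\mu^2}},\qquad\sum_ic_i\,\mathbf b_i\cdot\mathbf n_i=\alpha+\frac2\alpha+O(\rho_0^2).$$

By Eq. (18), $M$ has a simple zero at $\rho_0$, where $dM/dE$ is positive and $O(\rho_0^2)$. So Eq. (11) holds at $h=0$ for small $\rho_0$.

For $(i,j)=(1,2)$ and $(2,1)$, Eq. (12) at $h=0$ is equivalent to Eq. (17). For $j=3$, multiply the left side of Eq. (12) by $h$. As $h\to0$, it tends to

$$\langle(\mathbf f\cdot\mathbf v)\theta_i'\rangle=3(\mathbf n_i)_1\,\rho_0^2+O(\rho_0^3)>0.$$

Fix $\rho_0$ so small that all these strict inequalities hold. For small $h>0$, the simple zero of $M$ persists near $\rho_0$, and the inequalities hold there by continuity. ∎

### A.7 Proof of Thm. 2

Let $U^0$ be a game given by Lems. 4 and 5. Denote its rows by $U^0_i$, its equilibrium by $(\mathbf x^0,\mathbf y^0)$, and its cycle by $\Gamma$.

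**Step 1: adding actions.** Lem. 4 gives $\lambda_{1j}+\lambda_{2j}<0$ for $j=1,2,3$. Choose $\beta>0$ so small that

$$\lambda_{1j}+\lambda_{2j}+\beta\langle y_j\rangle_\Gamma<0\qquad(j=1,2,3).\tag{19}$$

Put $k:=\min(m_{\sf X},m_{\sf Y})-3$ and $\mathbf r:=U^0_1+U^0_2-U^0_3+\beta\mathbf 1^{\rm T}$. Form the square matrix

$$A:=\begin{pmatrix}U^0&K\mathbf 1_3\mathbf 1_k^{\rm T}\\ \mathbf 1_k\mathbf r&K\mathbf 1_k\mathbf 1_k^{\rm T}-NI_k\end{pmatrix}.$$

If more rows are needed, append copies of the third row with $1$ subtracted from each entry. If more columns are needed, append constant columns larger than $K$ and all other entries. These appended actions are strictly dominated.

Let $B_0$ be the largest absolute entry in the first three columns. It does not depend on $K$ or $N$. Fix $K>3B_0$, and put $\sigma:=1/(N+k\beta)$. For large $N$,

$$\mathbf x=\big(\mathbf x^0-k\sigma K(1,1,-1),\ \sigma K\mathbf 1_k\big),\qquad\mathbf y=\big((1-k\sigma\beta)\mathbf y^0,\ \sigma\beta\mathbf 1_k\big)$$

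are positive probability vectors. Direct multiplication gives $A^{\rm T}\mathbf x=A\mathbf y=k\sigma\beta K\mathbf 1$, so they form a full-support equilibrium of $A$.

The linear system defining this equilibrium is nonsingular. Indeed, suppose that $A\mathbf p=u\mathbf 1$ and $\sum_jp_j=0$. The first three rows force $(p_1,p_2,p_3)=a\mathbf y^0$ for some $a$. The remaining rows force $p_j=a\beta/N$ for $j>3$. Thus $a=0$, so $\mathbf p=\mathbf 0$ and $u=0$. The system for X is the transposed one, up to signs.

Consequently, the enlarged game and every nearby game $U$ have a unique equilibrium. Its support is the first $k+3$ actions of each player.

**Step 2: attraction.** Embed $\mathcal F$ by giving all new actions probability zero, and ignore the unused columns $\mathbf x_j$ with $j>3$. This face is invariant for every payoff matrix. So $\Gamma$ persists within it as an attracting cycle for all nearby $U$.

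Define $\lambda_{ij}$ by Eq. (13) for all $i\ne3$ and $j\le3$. Periodicity gives $\lambda_{11}=\lambda_{22}=0$. All the others are negative, by Lem. 4, Eq. (19), domination, and continuity. As in Appendix A.5, $\Gamma$ is therefore attracting in the game restricted to the first three columns.

Let $\Psi_t$ be the flow of this restricted game, and put

$$\Lambda(p):=\int_0^{T_0}\operatorname{dist}(\Psi_tp,\Gamma)^2\,dt.$$

For large $T_0$, in a neighborhood of $\Gamma$, this function is smooth, is comparable to the squared distance from $\Gamma$, and satisfies $\dot\Lambda\le-c\Lambda$ along $\Psi$.

In the full game, let $\nu:=\sum_{j>3}y_j$. On $\Gamma$, Eq. (2) bounds the growth rate of each $y_j$ with $j>3$ by

$$3\max_{i,\ l\le3}|u_{il}|-\min_{i\le3}u_{ij}<0,$$

whatever $\mathbf x_j$ is. The variables $\big(\mathbf x_1,\mathbf x_2,\mathbf x_3,(y_1,y_2,y_3)/(1-\nu)\big)$ follow the restricted dynamics up to a uniform error $O(\nu)$. Hence, while $\Lambda$ and $\nu$ are small,

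$$\dot\Lambda\le-c\Lambda+C\nu,\qquad\dot\nu\le-c\nu.$$

So $\Lambda+2C\nu/c$ decays exponentially from a nonempty open set of interior initial states. On every late time window of one period, play is then uniformly close to a solution on $\Gamma$. This proves claim 1. It also shows that time averages converge to the averages over $\Gamma$.

**Step 3: averages.** Summing $\lambda_{ij}$ over $j\le3$ gives $(U\bar{\mathbf y})_i<(U\bar{\mathbf y})_3$ for all $i\ne3$. On $\Gamma$, the periodic function $\sum_{j\le3}\log x_{3|j}$ has derivative $(U\mathbf y)_3-u^{\rm st}$. Since $\mathbf x^*$ is not pure,

$$\langle u^{\rm st}\rangle=(U\bar{\mathbf y})_3>\mathbf x^*\cdot U\bar{\mathbf y}\ge u^*.$$

This proves claim 3 and $\bar{\mathbf y}\ne\mathbf y^*$.

Finally, average the derivative of $\log y_3$ in Eq. (2), using $x_{3|3}=1$. Since $y_3^*>0$, this gives

$$(U^{\rm T}\bar{\mathbf x})_3=2\langle u^{\rm st}\rangle-(U\bar{\mathbf y})_3=\langle u^{\rm st}\rangle>u^*=(U^{\rm T}\mathbf x^*)_3 .$$

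Thus $\bar{\mathbf x}\ne\mathbf x^*$, which completes claim 2. ∎

## B Extension to Other Learning Algorithms

Let $h_1,h_2,h_{\sf Y}$ be continuous, strongly convex regularizers on the respective simplices. From arbitrary initial scores, FTRL is given by

$$\begin{aligned}\mathbf x_j&=\arg\max_{\mathbf x}\{\boldsymbol\xi_j\cdot\mathbf x-h_j(\mathbf x)\},&\dot{\boldsymbol\xi}_j&=y_jU\mathbf y,\\ \mathbf y&=\arg\max_{\mathbf p}\{\boldsymbol\eta\cdot\mathbf p-h_{\sf Y}(\mathbf p)\},&\dot{\boldsymbol\eta}&=-U^{\rm T}\mathbf x^{\rm st}-X^{\rm T}U\mathbf y.\end{aligned}$$

Different learning rates can be absorbed into the regularizers. The choice maps are Lipschitz and are the gradients of the convex conjugates $h_j^*$ and $h_{\sf Y}^*$. We replace KL divergence by the Fenchel coupling of [12].

**Theorem 3 (Global convergence under FTRL).** Let $m_{\sf Y}=2$, and suppose that Y has a unique optimal strategy $\mathbf y^*$. Then $\mathbf y\to\mathbf y^*$ for all such regularizers and all initial scores.

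*Proof.* We use the notation of Sec. 3. The function $F:=h_{\sf Y}^*(\boldsymbol\eta)-\boldsymbol\eta\cdot\mathbf y^*$ is bounded below. Its derivative equals the expression for $\dot W$ in Appendix A.1, so Eq. (4) holds with $F$ in place of $W$.

Also, $L$ equals $\sum_jh_j^*(\boldsymbol\xi_j)$ up to a constant, and $h_j^*(\boldsymbol\xi)\ge\max_i\xi_i-C$. So Eqs. (5) and (15) still hold. With $S:=S_{y^*}$, we obtain

$$F+L\ge cS-C,\qquad\dot F+\dot L\le-\kappa\dot S.\tag{20}$$

Put $Q:=\int_0^ty^2-t\bar y^2$. Then $Q\le S$ and $\dot Q=(y-\bar y)^2$. When $Q>0$, both $T_j:=\int_0^ty_j$ are positive. The weighted averages $\bar y^{(j)}:=T_j^{-1}\int_0^ty_jy$ satisfy

$$\bar y^{(1)}-\bar y^{(2)}=\frac{tQ}{T_1T_2}.$$

We have $\boldsymbol\xi_j=\boldsymbol\xi_j(0)+T_j\,\mathbf g(\bar y^{(j)})$. Since the regularizers are bounded, the optimality of $\mathbf x_1$ and $\mathbf x_2$ gives

$$(\mathbf x_1-\mathbf x_2)\cdot\mathbf g(\bar y^{(1)})\ge-\frac C{T_1},\qquad(\mathbf x_2-\mathbf x_1)\cdot\mathbf g(\bar y^{(2)})\ge-\frac C{T_2}.$$

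Adding these and using $T_1+T_2=t$ yields $\kappa\ge-C/Q$.

If $Q\to\infty$, then $S\to\infty$, and Eq. (20) gives the contradiction $cS-C\le o(S)$. Hence $y-\bar y$ is square integrable, and it tends to zero by Barbalat's lemma. By the Cauchy–Schwarz inequality, $\dot{\bar y}=(y-\bar y)/t$ is integrable on $[1,\infty)$. Thus $y$ converges to some $\hat y$.

Finally,

$$\dot F=\mathbf x^{\rm st}\cdot U\mathbf y^*+(X\mathbf y^*)\cdot U\mathbf y-2u^{\rm st}\le\phi(y)-2u^{\rm st}.$$

Integrating and using Eq. (5) gives $F\le-t\phi(\hat y)+o(t)$. Since $F$ is bounded below, $\phi(\hat y)=0$, and so $\hat y=y^*$. ∎
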